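# Learning DNF From Incomplete Boundary Queries of Constant Radius, Up to a Polylogarithmic Boundary Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Chalasani, Goldman and Slonim introduced a model in which a teacher may decline any membership query within distance $r$ of the boundary of the target concept. They learned two narrow subclasses of monotone DNF in this model and asked about the whole class.

We show that for every constant $r$, all monotone DNF formulas, and in fact all DNF formulas, are learnable from such a teacher in polynomial time, provided the hypothesis may err on negative points within distance $R=O(r\log^5(nm))$ of a positive point. Here $n$ is the number of variables and $m$ the number of terms. The teacher may be adversarial and may decline exponentially many queries. The distribution of examples is arbitrary, only positive examples are used, and the hypothesis, which is not a DNF formula, rejects every point at distance more than $R$ from the positive region. We also prove that with polynomially many queries and random examples this guarantee requires $R=\Omega(\log n)$, even for monotone formulas and $r=1$.

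## 1 Introduction

Most membership query algorithms work by locating the boundary of the target concept. The standard algorithm for monotone DNF [15, 2], for instance, turns off the bits of a positive example until every further change makes it negative, and then reads off a term. Lang and Baum [14] found that such borderline questions are exactly those that a human teacher answers badly.

Blum, Chalasani, Goldman and Slonim [7] made this observation into a model. Queries within distance $r$ of the boundary may be declined or answered incorrectly, and in return the examples avoid the boundary region. In the boolean domain, with declined queries, they learned read-once monotone DNF formulas with sufficiently long terms, and monotone formulas with a constant number of well-separated terms. They asked whether general monotone DNF can be learned, and whether existing query algorithms can be converted to work with such a teacher.

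In their model one radius serves two purposes: it says where the teacher may fail, and where the learner is excused. We allow the second radius to exceed the first by a polylogarithmic factor, and show that no restriction on the formula is then needed, not even monotonicity. We do not settle the case in which the two radii are equal.

The extra room does not make queries unnecessary. If each literal of a DNF formula is replaced by a conjunction of $R+1$ new variables, the formula becomes monotone and every negative example moves to distance more than $R$ from the positive region. So without queries our problem is as hard as learning general DNF.

We make three contributions. (1) We give a replacement for the standard Reduce procedure that tolerates an adversarial boundary region, and use it to learn $m$-term monotone DNF up to distance $O(r\log^5(nm))$ in time $(nm)^{O(r)}$. (2) We insert the same procedure into Bshouty's monotone theory [8] and obtain the same bounds for arbitrary DNF. (3) We prove that the one-sided guarantee of these algorithms requires a layer of at least logarithmic thickness.

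## 2 Definitions

### 2.1 Learning Models

The target $f$ is a DNF formula with at most $m$ terms, each satisfiable, over $n\ge2$ variables. Distances are Hamming distances. We write $f^{+d}$ for the function that is 1 on the points within distance $d$ of a positive point of $f$. The *boundary region of radius $r$* consists of the points within distance $r$ of a point with the opposite label.

In the *incomplete boundary query* (IBQ) model [7], a membership query receives its true label, except that in the boundary region it may receive "don't care." We say a query is *accepted* if the answer is "positive" or "don't care." We use only the following fact.

> Every $x$ with $f(x)=1$ is accepted, and every accepted $x$ has $f^{+r}(x)=1$.

Our algorithms therefore also work when the teacher gives false positive answers in the boundary region. The teacher may be adaptive and inconsistent, and may see all the learner's past coin flips. The learner knows $n$, $m$ and the integer $r\ge1$.

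A *positive counterexample* to a hypothesis $h$ is a point $x$ with $f(x)=1$ and $h(x)=0$. The learner proposes hypotheses and receives an adversarially chosen positive counterexample whenever one exists. We say it *learns $f$ up to distance $R$* if, with probability at least $1-\delta$, every hypothesis satisfies $h\le f^{+R}$ and the last one satisfies
$$f\le h\le f^{+R}.$$
Such hypotheses have no negative counterexamples outside the boundary region of radius $R$. So the learner also succeeds with equivalence queries whose counterexamples avoid that region.

### 2.2 Notation and Tools

We identify a point with the set of variables it sets to 1. When a term $t$ appears in a set expression, it stands for the set of variables that occur *unnegated* in $t$.

A term $t$ of $f$ is an *anchor* of a point $V$ if $V$ is within distance $r$ of a point satisfying $t$. In that case $|t\setminus V|\le r$. A point is *anchored* if it has an anchor. Every accepted point is anchored.

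Throughout, let
$$L=\lceil\log_2(nm)\rceil+10,\qquad K=50000\,rL,\qquad w=\lceil 4e^{16}K\rceil .$$
Thus $me^{-L}\le 1/1000$ and $e^{O(K)}=(nm)^{O(r)}$. We make no attempt to optimize constants, and we ignore the rounding of real parameters to polynomially many bits.

Besides the usual Chernoff and Hoeffding bounds, we use two facts.

* (Hoeffding [10, Theorem 4].) Let $X$ be a uniformly random $q$-element subset of $B$, and let $t$ contain a fraction $\omega$ of $B$. Then for every $\theta>0$,
$$\mathbf E\,\theta^{|X\cap t|}\le(1-\omega+\omega\theta)^q. \tag{1}$$
* (Jogdeo and Samuels [12].) A sum of independent 0/1 variables with mean $a$ is at least $\lfloor a\rfloor$ with probability at least $1/2$, and at most $\lceil a\rceil$ with probability at least $1/2$.

## 3 Related Work

Monotone DNF has been studied under several models of imperfect teachers. Angluin and Slonim [5] and Bshouty and Eiron [9] learn it when a *random* set of queries goes unanswered. Angluin, Kriķis, Sloan and Turán [4] allow adversarial omissions and errors, but their running time grows with the number of faulty answers. Neither approach applies to a boundary region, which may be exponentially large and is controlled by an adversary. The closest earlier results are those of Blum et al. [7]. Like their Move-Further procedure, our algorithm turns a few variables back on in order to continue descending.

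For general DNF under arbitrary distributions, Klivans and Servedio [13] obtain time $2^{\tilde O(n^{1/3})}$ for formulas of polynomial size. Angluin and Kharitonov [3] show, assuming secure signatures, that if DNF is learnable in polynomial time with membership queries then it is learnable without them. Jackson [11] learns DNF with queries under the uniform distribution. Bary-Weisberg, Daniely and Shalev-Shwartz [6] use local queries under the assumption that each term has "evident" positive examples.

Alman, Nadimpalli, Patel and Servedio [1] find a list containing one term of any DNF formula in quasi-polynomial time, and use it to learn formulas whose terms have equal length. They also make progress from positive examples that are polylogarithmically far from the terms already found, as we do. Their algorithms need correct answers at the boundary.

Writing a function as an intersection of monotone functions in different orientations, as we do in Section 5, is Bshouty's idea [8]. That step is short. Our main work, in Section 4, is the descent through an adversarial boundary region.

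## 4 Learning Monotone DNF Formulas

With a reliable teacher, Reduce takes a positive example and returns a term below it. Our replacement, Robust-Reduce, returns a point that is almost contained in a term that is almost below the example. Its behavior is specified by the following property, where $\rho=O(rL^5)$ is fixed in Section 4.4.

**Property 1** *Let $f$ be any DNF formula, monotone or not, and let $W$ be an anchored point. Then* Robust-Reduce$(W)$ *runs in time $(nm)^{O(r)}$ and returns a list of anchored points. With probability at least $1/2$, there are a point $Y$ in the list and a term $t$ of $f$ with*
$$|t\setminus W|\le\rho\qquad\text{and}\qquad|Y\setminus t|\le\rho .$$

The learning algorithm is as follows.

> Keep a list $H$ of anchored points, initially empty. The hypothesis $h$ classifies $x$ as positive if $|Y\setminus x|\le2\rho$ for some $Y\in H$. On receiving a positive counterexample $W$, call Robust-Reduce$(W)$ a total of $\lceil\log_2(m/\delta)\rceil$ times and add all returned points to $H$.

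**Theorem 1** *In the IBQ model with radius $r\ge1$, monotone DNF formulas with at most $m$ terms are learnable up to distance $O(r\log^5(nm))$. The algorithm uses at most $m$ positive counterexamples, and $(nm)^{O(r)}\log(2/\delta)$ time and membership queries.*

**Lemma 1** *Suppose* Robust-Reduce *has Property 1, and let $f$ be any DNF formula with at most $m$ terms.*

*(a) Whenever $h(x)=1$, some term $t$ has $|t\setminus x|\le2\rho+r$.*

*(b) With probability at least $1-\delta$, the algorithm receives at most $m$ positive counterexamples.*

**Proof:** For (a), take $Y\in H$ with $|Y\setminus x|\le 2\rho$, and let $t$ be an anchor of $Y$.

For (b), call $t$ *covered* if $|Y\setminus t|\le\rho$ for some $Y\in H$. If $h(W)=0$, then no term with $|t\setminus W|\le\rho$ is covered. So by Property 1, processing a counterexample covers a new term, except with probability $\delta/m$. Once all terms are covered, no positive counterexample exists. □

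It remains to construct Robust-Reduce, and we first describe the difficulty. The ordinary descent may stop at a point that is missing one variable of a term but still contains many irrelevant variables, since the teacher is free to reject every further step. We can repair this by trying all ways of turning on $r$ variables. But the repair may bring a second term within distance $r$, whose boundary region then hides the first, and this can happen repeatedly. Each repair takes us further from the counterexample, and perhaps toward terms we already know. We must therefore finish after polylogarithmically many successive repairs.

We build the procedure in three layers. Thin turns off many variables of a given set $B$, provided some anchor omits many of them. Search uses Thin to produce a short list of anchored points whose intersection is almost contained in a term. Robust-Reduce repeatedly moves to a random member of such a list, which forces one of the intersections to almost *contain* a term as well. In Sections 4.1–4.4, $f$ is an arbitrary DNF formula.

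### 4.1 Deleting a Set of Variables

The procedure Probe$(V,Z)$ queries all points within distance $r$ of $V\setminus Z$. It *succeeds* if one of them is accepted, and then returns that point.

**Lemma 2** *(a) If $Z$ is disjoint from some anchor of $V$, then* Probe$(V,Z)$ *succeeds.*

*(b) Suppose* Probe$(V,Z)$ *returns $V'$. Then $V'$ is anchored and $|V'\setminus(V\setminus Z)|\le r$. Moreover, if $|V''\setminus V'|\le d$, then every anchor $t$ of $V''$ has $|t\cap Z|\le d+2r$.*

**Proof:** For (a), let $U$ satisfy the anchor and lie within distance $r$ of $V$. Then $U\setminus Z$ still satisfies it, because turning variables off cannot falsify a negated literal. This point is within distance $r$ of $V\setminus Z$.

The first claim of (b) is immediate. The second follows from
$$t\cap Z\subseteq(t\setminus V'')\cup(V''\setminus V')\cup(V'\cap Z).\qquad\square$$

### 4.2 The Procedure Thin

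For $\lambda>0$, call a term $t$ *$\lambda$-light in $B$* if $|B\setminus t|\ge e^{-\lambda}|B|$. Given an anchor that is $\lambda$-light in $B$, the routine Concentrate looks for a new point with an anchor that is $\lambda/2$-light in a large subset of $B$. It is called only when
$$\lambda e^{-16\lambda}|B|\ge4K, \tag{2}$$
which implies $4K/n\le\lambda\le\ln n$. Let
$$\mu=\max(\lambda,1),\quad q=\lceil K/\lambda\rceil,\quad D=\frac{K}{10\mu},\quad T=\lfloor D/r\rfloor-2,\quad\sigma=e^{-15\lambda}|B| .$$
Then
$$K\le\lambda q\le2K,\qquad 2q\le e^{-16\lambda}|B|,\qquad D\le q/10,\qquad \mu T\ge2500L .$$
A *sample* is a uniformly random $q$-element subset of $B$. The routine Concentrate$(V,B,\lambda)$ is the following. It aborts if a step cannot be carried out.

1. Draw $\lceil e^{5K}\rceil$ samples $X$ and call Probe$(V,X)$ on each. Let $X_0$ be one that succeeds, and let $V_1$ be the point returned.
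2. Draw a *pool* of $\lceil e^{57K}\rceil$ samples. For $j=1,\dots,T$ do the following.
   * Call Probe$(V_j,X)$ on each $X$ in the pool.
   * By linear programming, find a distribution $\nu_j$ on the successful samples such that, for every $i\in B$,
   $$z^j_i:=\frac{\sigma}{q}\Pr_{X\sim\nu_j}[i\in X]\le1 .$$
   * Draw $X_j$ from $\nu_j$, and let $V_{j+1}$ be the point its probe returned.
3. Choose $j$ uniformly from $\{1,\dots,T\}$. Form $B'$ by including each $i\in B$ independently with probability $z_i^j$. Return $V'=V_{T+1}$ and $B'$.

**Lemma 3** *Assume (2). Any point $V'$ returned by* Concentrate *is anchored and has $|V'\setminus V|\le K$. If some anchor of $V$ is $\lambda$-light in $B$, then with probability at least $1/10$ the routine returns a pair such that $|B'|\ge e^{-16\lambda}|B|$ and some anchor of $V'$ is $\lambda/2$-light in $B'$.*

**Proof:** The first claim holds because $V'$ is reached by $T+1$ probes. In the rest of the proof, "light" without a parameter means $14\lambda$-light in $B$. We begin with three estimates for a sample $X$.

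First, let $t$ be light and let $u=|B\setminus t|$, so that $u\ge2q$. For $i<q$,
$$\frac{u-i}{|B|-i}\ge\frac1{1+2(|B|-u)/u}\ge\Big(\frac u{|B|}\Big)^2 .$$
Hence $X$ is disjoint from $t$ with probability at least $e^{-56K}$, and at least $e^{-4K}$ if $t$ is $\lambda$-light.

Second, suppose $t$ is not light. Put $p=e^{-14\lambda}$ and $\theta=\sqrt p/(1+\sqrt p)$. Then $p+\theta(1-p)=\sqrt p$ and $\theta\ge\sqrt p/2$. By (1),
$$\Pr[\,|X\cap t|\le D\,]\le\theta^{-D}p^{q/2}\le2^Dp^{(q-D)/2}\le2^{K/10}e^{-6.3K}\le e^{-6K}.$$

Third, if $t$ is light, then (1) with $\theta=2$ and $\omega\le 14\lambda$ gives
$$\Pr[\,|X\cap t|>125K\,]\le2^{-125K}e^{28K}\le e^{-58K}.$$

It follows that, with probability at least $0.99$, all of the following hold.

* (i) Some sample in Step 1 is disjoint from the given anchor of $V$.
* (ii) Every sample in Step 1 contains more than $D$ variables of every term that is not light.
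* (iii) No sample in the pool contains more than $125K$ variables of any light term.
* (iv) For every light term $t$, the pool has samples disjoint from $t$, and no variable lies in more than a $q/\sigma$ fraction of them.

Indeed, (i) fails with probability at most $\exp(-e^K)$, and (ii) and (iii) each fail with probability at most $2me^{-K}$. For (iv), fix a light term $t$. At least $e^K/2$ samples in the pool avoid $t$, except with probability $\exp(-e^K/8)$. Given their number, these are independent uniform $q$-subsets of $B\setminus t$. Each contains a given variable with probability at most $qe^{14\lambda}/|B|$, which is smaller than $q/\sigma$ by at least $q\lambda/|B|\ge1/n$. Hoeffding's bound gives failure probability at most $\exp(-e^K/n^2)$ for each of the $nm$ pairs of a variable and a term.

These four events do not depend on the teacher's answers. Fix samples for which they hold.

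Step 1 succeeds by (i). By Lemma 2(b), every anchor of $V_1,\dots,V_{T+1}$ has at most $(T+2)r\le D$ variables in $X_0$, so it is light by (ii). Each linear program is then feasible: by (iv) and Lemma 2(a), we may take the uniform distribution on the pool samples that avoid an anchor of $V_j$.

Call round $j$ *bad* for a light term $t$ if
$$\mathbf E_{X\sim\nu_j}|X\cap t|>q(1-e^{-\lambda/4}).$$
This is determined before $X_j$ is drawn. We claim that in a bad round,
$$\Pr[\,|X_j\cap t|\le D\,]\le e^{-\mu/1250}.$$

*Case 1.* Suppose $\lambda\le1$. The mean of $|X_j\cap t|$ exceeds $q\lambda/5\ge2D$, and by (iii) its maximum is at most $1250D$. So it exceeds $D$ with probability at least $1/1250$.

*Case 2.* Suppose $\lambda>1$. The mean of $|X_j\setminus t|$ is less than $qe^{-\lambda/4}$, while $|X_j\cap t|\le D$ implies $|X_j\setminus t|\ge0.9q$. By Markov's inequality this has probability at most $e^{-\lambda/4}/0.9\le e^{-\lambda/8}$.

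By Lemma 2(b), an anchor of $V'$ has at most $D$ variables in every $X_j$. So a fixed light term is an anchor of $V'$ and has at least $T/2$ bad rounds with probability at most $e^{-\mu T/2500}\le e^{-L}$. Thus with overall probability at least $0.98$ we reach Step 3, and every anchor of $V'$ has fewer than $T/2$ bad rounds.

Fix such an anchor $t$. With probability at least $1/2$, the round chosen in Step 3 is not bad for $t$. Since $\sum_i z_i^j=\sigma$, we then have
$$\mathbf E|B'\setminus t|\ge\sigma e^{-\lambda/4},\qquad \mathbf E|B'\cap t|\le\sigma(1-e^{-\lambda/4}).$$
These two counts are independent. Also $\sigma(e^{-\lambda/4}-e^{-\lambda/2})\ge\lambda e^{-16\lambda}|B|/4\ge1$ by (2). So by the theorem of Jogdeo and Samuels, with probability at least $1/4$,
$$|B'\setminus t|\ge\sigma e^{-\lambda/2}\quad\text{and}\quad|B'\cap t|\le\sigma(1-e^{-\lambda/2}).$$
These inequalities give both conclusions, and $0.98/8>1/10$. □

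Once an anchor has at most $w$ variables in $B$, we switch to the routine Finish$(V,B)$. It too aborts if a step cannot be carried out.

1. Draw $4^w$ uniformly random subsets $Z$ of $B$ and call Probe$(V,Z)$ on each. Let $Z_0$ be one that succeeds, and replace $V$ by the point returned.
2. While $|B\cap V|>60w$, divide $B\cap V$ into $20w$ parts whose sizes differ by at most one. Probe every union of $10w$ parts, and replace $V$ by the result of a successful probe.

**Lemma 4** *Any point $V'$ returned by* Finish$(V,B)$ *is anchored, and has $|V'\setminus V|\le K$ and $|B\cap V'|\le60w$. If some anchor of $V$ has at most $w$ variables in $B$, the routine aborts with probability at most $1/10$.*

**Proof:** An iteration of Step 2 reduces $b=|B\cap V|$ to at most $b/2+10w+r<0.7b$. So there are at most $2L$ iterations, which gives the first claim.

Except with probability $\exp(-2^w)$, some set in Step 1 avoids the given anchor. If a term $t$ has more than $10w$ variables in $B$, then
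$$\Pr[\,|Z\cap t|\le w\,]\le2^w\,\mathbf E\,2^{-|Z\cap t|}\le2^w(3/4)^{10w}\le8^{-w}.$$
So except with probability $m2^{-w}$, every set drawn has more than $w$ variables of every such term.

By Lemma 2(b), all later anchors have at most $(2L+2)r\le w$ variables in $Z_0$, and hence at most $10w$ variables in $B$. Each therefore avoids some $10w$ of the parts, and Step 2 never aborts. □

We can now describe Thin$(V,B,\lambda)$, where $V$ is anchored. One *trial* is the following.

> While (2) holds, replace $(V,B)$ by the output of Concentrate$(V,B,\lambda)$ and halve $\lambda$. Then, if $\lambda\le1$, replace $V$ by the output of Finish$(V,B)$. Return $V$.

A trial that aborts returns the original point. Thin runs $3\cdot10^L$ trials and returns the result with the fewest variables in the original set $B$.

**Lemma 5** Thin$(V,B,\lambda)$ *runs in time $(nm)^{O(r)}$ and returns an anchored point $Y$ with $|Y\setminus V|\le KL$. If some anchor of $V$ is $\lambda$-light in $B$, then with probability at least $9/10$,*
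$$|B\setminus Y|\ge e^{-32\lambda}|B|-60w .$$

**Proof:** Condition (2) confines $\lambda$ to $[4K/n,\ln n]$, so a trial calls Concentrate at most $L-1$ times. Each call to Concentrate or Finish takes time $e^{O(K)}n^{O(r)}$. This gives the first claim.

With probability at least $10^{-L}$, all calls in a trial have the outcomes promised by Lemmas 3 and 4. In such a trial, some anchor of the current point stays $\lambda$-light in the current set throughout the loop, and $e^{-32\lambda}|B|$ never decreases. Let $B^*$ and $\lambda^*$ be the values when the loop ends, and let $B$ and $\lambda$ again denote the original values.

If $\lambda^*>1$, then $e^{-32\lambda}|B|\le\lambda^*e^{-16\lambda^*}|B^*|<4K$, and the claimed inequality is trivial. Otherwise some anchor has at most $\lambda^*|B^*|<4e^{16}K\le w$ variables in $B^*$. Then Finish returns a point that omits at least $|B^*|-60w\ge e^{-32\lambda}|B|-60w$ variables of $B$.

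All trials fail with probability at most $e^{-3}<1/10$. □

### 4.3 The Procedure Search

Define
$$\gamma=\max\big(36,\lceil L^{1/128}\rceil\big),\quad\eta=\tfrac12\gamma^{-64},\quad\ell=L/\eta,\quad\Delta=2KL,\quad E=32r\ell+60w/\eta .$$
Thus $\ell=O(L^{3/2})$, $\Delta=O(rL^2)$ and $E=O(rL^{3/2})$.

A *splitting* of a point $W$ is a nonempty list of at most $\ell$ anchored points with two properties:

1. every point $Y$ in the list has $|Y\setminus W|\le\Delta$;
2. the intersection $I$ of the list has $|I\setminus t|\le E$ for some term $t$ with $|t\setminus W|\le\Delta$.

To find a splitting, we keep a set $S$ of variables that may still be irrelevant, and look for anchored points that omit an $\eta$ fraction of $S$. Thin finds such a point unless the anchors contain nearly all of $S$. But terms that contain nearly all of $S$ are almost certain to be hit when a small random part of $S$ is deleted. So we delete such a part and recurse.

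Call a set $B$ *large* if $|B|\ge60w/\eta$. A point $Y$ *cuts* $B$ if $|B\setminus Y|\ge\eta|B|$. A term $t$ is *heavy* in $B$ if $|B\setminus t|<\gamma^{-2}|B|$. By Lemma 5, if $B$ is large and some anchor of $V$ is not heavy in $B$, then Thin$(V,B,2\ln\gamma)$ cuts $B$ with probability at least $9/10$.

The procedure Search$(V,\mathcal B,d)$ takes an anchored point, a family of large sets, and a depth. It returns a list, or a point that cuts a member of $\mathcal B$, or failure.

1. For each $B\in\mathcal B$, call Thin$(V,B,2\ln\gamma)$. If the result cuts $B$, return it.
2. If $d=0$, report failure.
3. Let $S=V$, and let the list $\mathcal Y$ contain just $V$. Repeat the following $8\ell$ times.

   (a) Go through the $4r$-element subsets $Z$ of $S$. Select $Z$ if it is disjoint from the sets already selected in this pass and Probe$(V,Z)$ succeeds. Let $Z_1,\dots,Z_k$ be the selected sets and $V_1,\dots,V_k$ the points returned. Replace $S$ by $Z_1\cup\dots\cup Z_k$.

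   (b) If $S$ is not large, return $\mathcal Y$.

   (c) Choose $i$ uniformly and call Search$(V_i,\mathcal B\cup\{S\},d-1)$. If it returns a list, or a point that cuts a member of $\mathcal B$, return that result. If it returns any other point $Y$, then $Y$ cuts $S$; add $Y$ to $\mathcal Y$ and replace $S$ by $S\cap Y$.
4. Report failure.

Let $d_0$ be the least integer with $(\gamma/6)^{d_0}>\gamma m$.

**Lemma 6** *Let $W$ be anchored. Then* Search$(W,\emptyset,d_0)$ *runs in time $(nm)^{O(r)}$, and either returns a splitting of $W$ or reports failure. It reports failure with probability at most $1/2$.*

**Proof:** We first bound the time. Since $\gamma/6\ge\sqrt\gamma$, we have $d_0\le3+2\log_\gamma m\le L$. Since $L\le\gamma^{128}$, we have $8\ell+1\le\gamma^{193}$. The number of recursive calls is therefore at most $\gamma^{193d_0}=(\gamma m)^{O(1)}$. Each does $(nm)^{O(r)}$ work of its own.

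Next we show that any list returned is a splitting. Suppose it was created by a call at the point $V$, and let $t$ be an anchor of $V$. Every call takes place at most $d_0$ probes from $W$. So $|t\setminus W|\le(d_0+1)r\le\Delta$, and every listed point has at most $d_0r+KL\le\Delta$ variables outside $W$. After $\ell-1$ cuts we would have $|S|\le n(1-\eta)^{\ell-1}<1$, so the list has at most $\ell$ points.

Each pass of Step 3(a) discards fewer than $4r$ variables outside $t$. Otherwise $4r$ of them would form a set that was probed, and by Lemma 2(a) it would have been selected. A variable of the intersection $I$ lies in $V$ and is never removed from $S$ in Step 3(c). It was therefore discarded in Step 3(a) or belongs to the final set $S$. Hence $|I\setminus t|\le4r\cdot8\ell+60w/\eta=E$.

Finally we bound the probability of failure. Define
$$\Phi(V,\mathcal B)=\sum_t\gamma^{-|t\setminus V|/r},$$
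where the sum is over the terms that are heavy in every member of $\mathcal B$. We prove by induction on $d$ that Search$(V,\mathcal B,d)$ fails with probability at most $1/2$ whenever
$$\Phi(V,\mathcal B)<\gamma^{-1}(\gamma/6)^d. \tag{3}$$
The initial call satisfies (3) because $\Phi\le m$.

Suppose $d=0$. An anchor of $V$ would contribute at least $\gamma^{-1}$ to the sum, so by (3) it is not heavy in some $B\in\mathcal B$. Step 1 then returns a point with probability at least $9/10$.

Suppose $d>0$, and consider one execution of Step 3(c). Since $Z_i\subseteq V$, every term $t$ satisfies
$$|t\setminus V_i|\ge|t\setminus V|+|t\cap Z_i|-r .$$
So the contribution of $t$ is multiplied by at most $\gamma$, and by at most $\gamma^{-1}$ if $|t\cap Z_i|\ge2r$. If $t$ is heavy in $S$, then $\mathbf E|Z_i\setminus t|<4r\gamma^{-2}$, so $|t\cap Z_i|<2r$ has probability at most $2\gamma^{-2}$. If $t$ is not heavy in $S$, it drops out of the sum. Therefore
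$$\mathbf E\,\Phi(V_i,\mathcal B\cup\{S\})\le\frac3\gamma\,\Phi(V,\mathcal B).$$

By Markov's inequality, the recursive call satisfies (3) with probability at least $1/2$. So, whatever has happened before, each iteration of Step 3 either returns a result or cuts $S$ with probability at least $1/4$. At most $\ell-1$ such events can be cuts. The expected number of iterations needed for $\ell$ such events is at most $4\ell$, so $8\ell$ iterations suffice with probability at least $1/2$. □

### 4.4 The Procedure Robust-Reduce

Let
$$P=8\ell L,\qquad G=4\ell^2\Delta+P\Delta+r,\qquad\rho=64G+60w+E=O(rL^5).$$
The procedure Robust-Reduce$(W)$ is as follows.

1. Let $W_1=W$. For $j=1,\dots,P$, call Search$(W_j,\emptyset,d_0)$ until it returns a splitting. If it fails $P$ times in a row, stop and return the empty list. Let $I_j$ be the intersection of the splitting, and let $W_{j+1}$ be a uniformly random member of it.
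2. Let $V=W_{P+1}$. For each $j$, let $B_j$ be the set of variables outside $I_j$. If $|B_j|\le2G$, let $Y_j=V$. Otherwise let $Y_j$ be the output of Thin$(V,B_j,2G/|B_j|)$.
3. Return $Y_1,\dots,Y_P$.

**Lemma 7** Robust-Reduce *has Property 1.*

**Proof:** The running time, and the fact that the outputs are anchored, follow from Lemmas 5 and 6. Step 1 stops early with probability at most $P2^{-P}<0.01$.

We first show that, except with probability $me^{-L}$, every anchor $t$ of $V$ satisfies
$$|t\setminus I_j|\le G\quad\text{for some }j. \tag{4}$$

Fix a term $t$. Call phase $j$ *dangerous* if $|(t\cap W_j)\setminus I_j|\ge4\ell^2\Delta$. In a dangerous phase, some member of the splitting omits at least $4\ell\Delta$ variables of $t\cap W_j$. Such a member is chosen with probability at least $1/\ell$; call this a *hit*. By the Chernoff bound, the probability that all $8\ell L$ phases are dangerous and there are fewer than $4L$ hits is at most $e^{-L}$.

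Each phase turns on at most $\Delta$ variables. So $4L$ hits imply
$$|t\setminus V|\ge16\ell L\Delta-P\Delta=P\Delta>r,$$
and then $t$ is not an anchor of $V$. Thus, except with probability $me^{-L}$, every anchor $t$ of $V$ has a phase $j$ that is not dangerous. For that phase,
$$|t\setminus I_j|\le4\ell^2\Delta+|t\setminus W_j|\le4\ell^2\Delta+|t\setminus V|+|V\setminus W_j|\le G .$$
This proves (4).

Now fix an anchor $t$ of $V$ and an index $j$ as in (4), so that $|t\cap B_j|\le G$. If $|B_j|\le2G$, then $|Y_j\setminus I_j|\le2G$. Otherwise let $\lambda=2G/|B_j|<1$. Since $1-\lambda/2\ge e^{-\lambda}$, the term $t$ is $\lambda$-light in $B_j$. By Lemma 5, with probability at least $9/10$,
$$|Y_j\setminus I_j|=|Y_j\cap B_j|\le32\lambda|B_j|+60w=64G+60w .$$

By the definition of a splitting, some term $t'$ has $|I_j\setminus t'|\le E$ and $|t'\setminus W_j|\le\Delta$. Hence $|Y_j\setminus t'|\le\rho$ and $|t'\setminus W|\le j\Delta\le\rho$. The total probability of failure is at most $0.01+0.001+0.1<1/2$. □

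**Proof of Theorem 1:** When $f$ is monotone, $|t\setminus x|$ is the distance from $x$ to the points satisfying $t$. So Lemmas 1(a) and 7 show that every hypothesis satisfies $h\le f^{+(2\rho+r)}$. Lemma 1(b) bounds the number of counterexamples, and each is processed by $\lceil\log_2(m/\delta)\rceil$ calls to Robust-Reduce. □

## 5 Learning General DNF Formulas

On a non-monotone target, the algorithm of Section 4 still makes progress, but it ignores negated literals. Following Bshouty [8], we run it in several orientations of the cube and intersect the results.

For $a\in\{0,1\}^n$, the map $x\mapsto x\oplus a$ preserves distances and takes $f$ to a DNF formula with the same number of terms. A literal becomes unnegated exactly when $a$ falsifies it. Let $h_a$ be the hypothesis of the algorithm of Section 4 run in these coordinates, viewed as a function of the original point. Our algorithm is the following.

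> Choose a list $A$ of $n+\lceil\log_2(2/\delta)\rceil$ independent uniform points. For each $a\in A$, run a copy of the algorithm of Section 4 in the coordinates $x\oplus a$, with confidence parameter $\delta/(2|A|)$. The hypothesis is $h=\bigwedge_{a\in A}h_a$. Give each positive counterexample $x$ to one copy with $h_a(x)=0$.

**Theorem 2** *In the IBQ model with radius $r\ge1$, DNF formulas with at most $m$ terms are learnable up to distance $R=O(r\log^5(nm))$. The algorithm uses $O(m(n+\log(1/\delta)))$ positive counterexamples, and $(nm)^{O(r)}\,\mathrm{poly}(\log(2/\delta))$ time and membership queries.*

**Proof:** By Lemma 1(b), with probability at least $1-\delta/2$ no copy receives more than $m$ counterexamples. This gives the resource bounds.

Let $R=4(2\rho+r)$, and fix $x$ with $f^{+R}(x)=0$. In any term, $x$ falsifies some number $k>R$ of literals. A random $a$ falsifies each of these independently with probability $1/2$. It falsifies at most $k/4$ of them with probability at most $e^{-k/8}\le1/(2m)$.

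So with probability at least $1/2$, every term has more than $2\rho+r$ literals falsified by both $x$ and $a$. For such an $a$, Lemma 1(a) shows that $h_a(x)=0$ at all times. The probability that some $x$ with $f^{+R}(x)=0$ has no such point in $A$ is at most $2^n2^{-|A|}\le\delta/2$. Outside this event, every hypothesis satisfies $h\le f^{+R}$. □

**Corollary 3** *Let $f$ be a DNF formula with at most $m$ terms, let $\mathcal D$ be any distribution, and let $R$ be as in Theorem 2. From positive examples drawn from $\mathcal D$ and incomplete boundary queries of radius $r$, one can find in time $(nm)^{O(r)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$ a hypothesis $h$ such that, with probability at least $1-\delta$,*
$$h\le f^{+R}\qquad\text{and}\qquad\Pr_{x\sim\mathcal D}[f(x)=1,\ h(x)=0]\le\epsilon. \tag{5}$$
*In particular, if $\mathcal D$ has no mass on the negative points within distance $R$ of a positive point, then $h$ has error at most $\epsilon$.*

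**Proof:** We use the standard conversion [2]. Run the algorithm with confidence parameter $\delta/2$, and let $M$ be its bound on the number of counterexamples. Test each hypothesis on $\lceil\epsilon^{-1}\ln(2(M+1)/\delta)\rceil$ fresh positive examples. Return a counterexample if one appears, and otherwise stop. A hypothesis that violates the second condition in (5) passes its test with probability at most $\delta/(2(M+1))$. □

## 6 A Lower Bound on the Boundary Layer

With a reliable teacher, Valiant's algorithm [15] achieves (5) for monotone DNF with $R=0$. We now show that "don't care" answers force $R$ to be at least logarithmic, however much computation is allowed. The construction is a chain of terms in which the boundary region of each level hides the level before it.

**Theorem 4** *For every integer $c\ge1$ there is an $\alpha>0$ such that the following holds for every fixed $r\ge1$ and all large $n$. No algorithm that uses at most $n^c$ random examples and incomplete boundary queries of radius $r$ achieves (5), with $\epsilon=\delta=1/4$ and $R\le\alpha r\log n$, for all monotone DNF formulas with at most $n$ terms and all distributions.*

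**Proof:** Let
$$N=\lfloor n/2\rfloor,\quad g=4(c+3),\quad b=2(c+2),\quad J=\lfloor\tfrac14\log_gN\rfloor .$$
It suffices to treat $R=rJ$. Let $s_j=b(R+1)g^j$ for $0\le j\le J$. We use $N$ *ordinary* variables and disjoint groups $U_0,\dots,U_{J+1}$ of $r$ *key* variables each. Any remaining variables are unused, and are 0 in all examples.

The target is chosen at random. Pick a uniform set $Z^*$ of $s_0$ ordinary variables, and divide it into $b$ blocks of size $R+1$. For each level $j=0,\dots,J$, pick $\lceil\sqrt N\rceil$ independent sets of ordinary variables, including each variable independently with probability $1-N^{-1/(4s_j)}$. For each such set $F$ and each block $Q$, the formula has the level-$j$ term
$$U_0\cup\dots\cup U_j\cup F\cup Q .$$
It also has the final term $U_0\cup\dots\cup U_{J+1}$. For large $n$ there are at most $n$ terms.

Fix a set $Z$ of ordinary variables. Each of the following statements fails with probability at most $2N^{-c-2}$.

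* (i) *If $|Z|\le s_j$, then some level-$j$ term avoids $Z$.* Each set $F$ of that level avoids $Z$ with probability at least $N^{-1/4}$, so all of them meet $Z$ with probability at most $\exp(-N^{1/4})$. All $b$ blocks meet $Z$ with probability at most $(s_0s_J/N)^b\le N^{-b/2}$.
* (ii) *If $j<J$ and $|Z|>s_{j+1}$, then every term of level at most $j$ meets $Z$.* There are fewer than $N$ sets $F$ at these levels, and each avoids $Z$ with probability at most $N^{-g/4}$.

Let $\mathcal D_0$ be uniform on the points that have $U_0$ on, all other keys off, and exactly $s_0$ ordinary variables off. Let $x^*$ be the point of this form whose ordinary zeros are $Z^*$. Then $x^*$ is distributed according to $\mathcal D_0$. It is missing more than $R$ variables of every term, so $f^{+R}(x^*)=0$.

Consider an *ideal* run in which examples are drawn from $\mathcal D_0$ and labeled positive, and queries are answered without looking at $f$. If $U_0$ is not entirely on, the answer is "negative." Otherwise let $j$ be the largest index such that $U_0,\dots,U_j$ are entirely on, and let $Z$ be the set of ordinary zeros of the query. The answer is "don't care" if $j\ge J$ or $|Z|\le s_{j+1}$, and "negative" otherwise.

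In this run the queries and examples are independent of $f$. By (i), (ii) and a union bound, with probability $1-o(1)$ they all receive legal answers:

* Every example satisfies a level-0 term.
* Every query answered "negative" is negative.
* Every query answered "don't care" is within distance $r$ of satisfying a level-$(j+1)$ term or the final term. It lies in the boundary region even if it is positive, since turning off one variable of $U_0$ makes any point negative.

In the *real* run, let $\mathcal D$ be $\mathcal D_0$ conditioned on $f=1$. By (i) and Markov's inequality, $\Pr_{\mathcal D_0}[f=1]\ge8/9$ with probability $1-o(1)$ over $f$; for the remaining targets choose $\mathcal D$ arbitrarily. The teacher gives the ideal answer when it is legal, and the true label otherwise. Generating examples by rejection sampling couples the two runs so that they agree with probability $1-o(1)$.

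Apart from events of probability $o(1)$, success in the real run implies $h(x^*)=0$ and $\Pr_{\mathcal D_0}[h=1]\ge2/3$. In the ideal run $h$ is independent of $x^*$, so both hold with probability at most $1/3$. The learner therefore succeeds with probability at most $1/3+o(1)$ on average over the targets. □

## 7 Concluding Remarks

For constant $r$, a teacher who may decline every question within distance $r$ of the boundary can still teach any DNF formula in polynomial time, apart from a layer of polylogarithmic thickness. For the one-sided guarantee (5) and formulas of polynomial size, the necessary thickness lies between $\log n$ and $\log^5n$, and we would like to know its true order. The lower bound concerns that guarantee only. It does not apply to a learner that is judged just on its error under $\mathcal D$.

Our running time is exponential in $r$, the constants in its exponent are very large, and the hypotheses are not DNF formulas. Finally, Lemma 2(a) uses the fact that positive points are always accepted. Our results therefore do not cover the two-sided model of [7], in which the teacher may also call positive boundary points negative.
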